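# ASYNCHRONOUS PARALLEL NONCONVEX OPTIMIZATION WITH NONSEPARABLE CONVEX REGULARIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study an asynchronous block method for minimizing the sum of a nonconvex function with $L$-Lipschitz gradient and a convex regularizer that need not be separable. Each iteration solves a strongly convex subproblem, built from inconsistent reads, and writes one block. Indices and delays may be dependent. Suppose that the objective is bounded below, the delays are at most $\tau$, the stepsizes are small and not summable, and the conditional selection probabilities of the blocks differ by at most a factor $\kappa$. For proximal-linear subproblems with proximal coefficient $c>L(\kappa-1)/(2\sqrt\kappa)$, the stationarity residual vanishes almost surely, and a constant stepsize gives complexity $O((1+\tau)/\epsilon)$ in expectation. The threshold is exact: for $\kappa>1$, convergence can fail at and below it, with two variables and no delays. A version for general surrogates and partially separable regularizers is tight within a factor of two. In the separable case the threshold is zero, and we recover the convergence theorem of Cannelli, Facchinei, Kungurtsev and Scutari without assuming bounded iterates.

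***Index Terms***— Asynchronous algorithms; inconsistent read; nonconvex optimization; nonseparable regularizers.

## 1. INTRODUCTION

We consider the problem
$$\min_{x\in\mathcal X}\ F(x)\triangleq f(x)+G(x),\tag{1}$$
where $f$ is smooth and possibly nonconvex, $G$ is convex and possibly nonsmooth, and $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_N\subseteq\mathbb R^n$. We do not require $G$ to be a sum of functions of single blocks. Thus (1) covers total variation, overlapping group norms, the nuclear norm, and convex constraints that tie blocks together.

Asynchronous block methods have a long history [3]. Cannelli, Facchinei, Kungurtsev and Scutari [1] introduced AsyFLEXA, which combines successive convex approximation with a model in which the updated block and its delays may depend on each other and on the past. Their main theorem states that, almost surely, all limit points are stationary and the objective values converge. It assumes a separable Lipschitz $G$, bounded delays, square-summable stepsizes and bounded iterates. The journal version [2] treats constant stepsizes and nonconvex block constraints, provided that $F$ is coercive and the updated block is read without delay. Other work allows nonconvex regularizers [4], unbounded delays [5, 6] or delay-adaptive stepsizes [7], or proves convergence of the whole sequence for synchronous randomized updates [8]. In all these block methods, the nonsmooth term is separable or absent.

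Without separability, subproblems in a single block only lead to coordinate-wise stationary points [9]. A known remedy is to write one block of a joint proximal step. This converges for convex problems with a fixed sampling distribution [10, 11]. The closest nonconvex result is due to Latafat, Themelis and Patrinos [12]. They allow any closed $G$ and time-varying probabilities, but need a *separable* $f$ and have no delays. Other approaches assume a smooth $G$ [13], replace the problem by a smooth approximation [14], or rewrite the whole vector at each iteration [7, 15]. For strongly convex problems, Grishchenko et al. [16] give a sufficient condition on the ratio of selection probabilities for a sparsified asynchronous method.

Our main contribution is to remove separability from the theorem of [1], and to determine what this costs. Under Assumptions A–D below:

i) almost sure convergence holds for small stepsizes once the proximal coefficient exceeds an explicit threshold $c^\star$, which vanishes if blocks coupled by $G$ are updated at equal rates, and hence whenever $G$ is separable;

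ii) $c^\star$ is exact when no structure of $G$ is used, and is tight within a factor of two when $G$ splits over groups of blocks;

iii) bounded iterates, a Lipschitz $G$, square-summable stepsizes and a fresh read of the updated block are not needed;

iv) delays may be unbounded with light tails, so that stored surrogates can be reused and an iteration needs only one new partial gradient.

To our knowledge, this is the first stationarity guarantee for asynchronous single-block updates with $f$ nonconvex and nonseparable and $G$ nonsmooth and nonseparable. The proof adapts two known devices: an auxiliary sequence, as in perturbed iterate analysis [17], and a corrector for dependent sampling, as in the Poisson equation method [18].

## 2. MODEL AND ALGORITHM

**Assumption A (On the problem).**

- **(A1)** Each $\mathcal X_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex.
- **(A2)** $f$ is $C^1$ near $\mathcal X$, and $\nabla f$ is $L_f$-Lipschitz on $\mathcal X$, with $L_f>0$.
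- **(A3)** $G:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, and $\operatorname{dom}G\subseteq\mathcal X$.
- **(A4)** $F^\star\triangleq\inf_{\mathcal X}F>-\infty$.

The inclusion in A3 is arranged by adding the indicator of $\mathcal X$ to $G$. Fix a partition of $\{1,\dots,N\}$ into *groups* $J_j$ such that $G(x)=\sum_jG_j(x_{J_j})$. One group is always admissible, and singleton groups correspond to a separable $G$. The residual
$$M_F(x)\triangleq x-\operatorname{prox}_G(x-\nabla f(x))$$
is continuous on $\mathcal X$ and vanishes exactly at the stationary points.

**Assumption B (On the surrogate functions).** For some $c>0$,
$$\tilde f_i(u_i;y)=h_i(u_i;y)+\tfrac c2\|u_i-y_i\|^2,$$
where, for all $u,y\in\mathcal X$ and with gradients taken in the first argument:

- **(B1)** $h_i(\cdot\,;y)$ is convex and continuously differentiable on $\mathcal X_i$;
- **(B2)** $\nabla h_i(y_i;y)=\nabla_{x_i}f(y)$;
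- **(B3)** $\nabla h(u;\cdot)\triangleq(\nabla h_i(u_i;\cdot))_{i=1}^N$ is $L$-Lipschitz on $\mathcal X$.

Every surrogate allowed in [1] has this form. The *proximal-linear* choice $h_i(u_i;y)=\langle\nabla_{x_i}f(y),u_i-y_i\rangle$ has $L=L_f$.

**Parallel asynchronous updates.** For $Y=(y^1,\dots,y^N)\in\mathcal X^N$, let
$$\hat x(Y)\triangleq\operatorname*{argmin}_{u\in\mathcal X}\ \sum_{i=1}^N\tilde f_i(u_i;y^i)+G(u).\tag{2}$$
We write $\hat x(x)$ when all $y^i$ equal $x$.

> **Algorithm 1.** Choose $x^0\in\mathcal X$. For $k=0,1,\dots$:
>
> (S.1) An index $i^k$ and reads $Y^k=(y^{k,1},\dots,y^{k,N})$ are realized.
>
> (S.2) Block $i=i^k$ is updated, and the others are left unchanged:
> $$x_i^{k+1}=x_i^k+\gamma^k\big(\hat x_i(Y^k)-x_i^k\big).\tag{3}$$

Subproblem (2) splits over the groups, so a core solves only the part containing $i^k$. For separable $G$, Algorithm 1 is AsyFLEXA. The iterates stay in $\mathcal X$ but may leave $\operatorname{dom}G$.

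**Probabilistic model.** Each block of each $y^{k,i}$ is copied from one of $x^{k-a^k},\dots,x^k$, where $a^k\in\{0,\dots,k\}$ is the *age* of the reads. Let $\{\mathcal F^k\}$ be a filtration such that $(i^k,Y^k,a^k)$ is $\mathcal F^{k+1}$-measurable, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F^k]$.

**Assumption C (On the model).** There are constants $\pi_m,B\ge0$, $p>0$, $\delta\in[0,1)$, $\chi\ge1$, and $\mathcal F^k$-measurable numbers $q_i^k$, $b_i^k\in[-B,B]$, $\lambda_j^k\in[p,1]$, such that:

- **(C1)** $\mathbb P(a^k\ge m\mid\mathcal F^{k-m+1})\le\pi_m$ for $1\le m\le k$, and $\tau\triangleq\sum_{m\ge1}\sqrt{\pi_m}<\infty$;
- **(C2)** $\mathbb P(i^k=i\mid\mathcal F^k)=q_i^k+\mathbb E_k[b_i^{k+1}-b_i^k]$;
- **(C3)** $|q_i^k-\lambda_j^k|\le\delta\lambda_j^k$ for $i\in J_j$, and $\lambda_j^k\le\chi\lambda_l^k$ for all groups $j,l$.

Delays bounded by an integer $\tau$ satisfy C1 with that $\tau$. In C2, $q_i^k$ is the update rate of block $i$, and $b_i^k$ is its lead over that rate. In C3, $\delta$ measures the imbalance within groups and $\chi$ the imbalance between them. The threshold is
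$$c^\star\triangleq L\sqrt\chi\,\frac{\delta}{\sqrt{1-\delta^2}}.\tag{4}$$

### 2.1. Examples and special cases

**Separable regularizer.** As in [1], let $\mathbb P(i^k=i\mid\mathcal F^k)\ge p_{\min}>0$. Take singleton groups, $B=0$, and $\lambda_i^k=q_i^k=\mathbb P(i^k=i\mid\mathcal F^k)$. Then $\delta=0$, so $c^\star=0$.

It is enough to have such a lower bound on average over $T$ iterations, as for essentially cyclic rules and the rule of [2]. Indeed, with $P_{i,t}^k=\mathbb P(i^{k+t}=i\mid\mathcal F^k)$, C2 holds for
$$q_i^k=\frac1T\sum_{t=0}^{T-1}P_{i,t}^k,\qquad b_i^k=-\sum_{t=0}^{T-1}\Big(1-\frac{t+1}T\Big)P_{i,t}^k .$$

**Arbitrary regularizer.** Suppose that, at each iteration, the conditional selection probabilities differ by at most a factor $\kappa$. Take one group, $B=0$, and $\lambda^k=(\max_iq_i^k+\min_iq_i^k)/2$. Then $\chi=1$, $\delta=(\kappa-1)/(\kappa+1)$, and
$$c^\star=L\,\frac{\kappa-1}{2\sqrt\kappa}.$$
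In the model of [1], $c\ge L/(2\sqrt{p_{\min}})$ therefore suffices for every $G$.

**Balanced selection.** Uniform selection has $\delta=0$ for every $G$. So do cyclic and reshuffled selection, with $q_i^k=1/N$ and $b_i^k=\#\{t<k:i^t=i\}-k/N$. Any system that selects each block infinitely often can be balanced without knowing its rates. It suffices to discard a write whenever its block is already $B$ writes ahead of the least updated one, for a fixed integer $B\ge1$, and to count only executed writes as iterations.

**Stored surrogates.** Suppose that a core updating block $i$ builds only $\tilde f_i$, stores it when it writes, and takes the other surrogates from memory. These are initialized at $x^0$. Let all memory reads be at most $\tau_0$ iterations old, and let $\mathbb P(i^k=i\mid\mathcal F^k)\ge p_{\min}$. If every block is updated during iterations $k-m+\tau_0+1,\dots,k-\tau_0-1$, then $a^k<m$. So C1 holds with $\pi_m=1$ for $m\le2\tau_0$ and $\pi_m=N(1-p_{\min})^{m-2\tau_0-1}$ otherwise. This gives $\tau\le2\tau_0+2\sqrt N/p_{\min}$. A proximal-linear iteration then costs one partial gradient and one proximal step of one $G_j$.

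### 2.2. Convergence and iteration complexity

**Assumption D (On the stepsize).** The $\gamma^k\in(0,1]$ are deterministic and $\sum_k\gamma^k=\infty$. If $B>0$, then also $\gamma^{k+1}/\gamma^k\to1$.

**Theorem 1.** *Let Assumptions A–D hold, and let $c>c^\star$. There are $\bar\gamma,C>0$, depending only on $N,c,L,L_f,p,\delta,\chi,B$, with the following properties. Suppose that $\gamma^k\le\bar\gamma/(1+\tau)$ for all large $k$, as is the case if $\gamma^k\to0$.*

*(a) Almost surely, $M_F(x^k)\to0$. Hence every limit point of $\{x^k\}$ is stationary.*

*(b) Almost surely, the points $\hat x(x^k)\in\operatorname{dom}G$ satisfy $\hat x(x^k)-x^k\to0$, and $F(\hat x(x^k))$ has a finite limit.*

*(c) If $x^0\in\operatorname{dom}G$ and $\gamma^k\equiv\gamma$, then*
$$\sum_{k=0}^\infty\mathbb E\|M_F(x^k)\|^2\le\frac{C\,(F(x^0)-F^\star)}{\gamma}.$$

With $\gamma=\bar\gamma/(1+\tau)$, an iterate drawn uniformly from the first $O((1+\tau)/\epsilon)$ thus has expected squared residual at most $\epsilon$. We have not optimized $\bar\gamma$ or $C$.

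**Corollary 2.** *In the setting of Theorem 1, the following hold almost surely. If $F$ is coercive, then $\{x^k\}$ is bounded. If $G$ is finite and continuous on $\mathcal X$ and $\{x^k\}$ is bounded, then $F(x^k)$ converges.*

By the first example of Sec. 2.1, these statements contain Theorem 1 and Corollary 2 of [1], with stepsizes in $(0,1]$ as feasibility requires. The next result shows that the threshold is a property of the algorithm and not of the proof.

**Theorem 3.** *Fix $L,c>0$, $\delta\in(0,1)$ and $\chi\ge1$. Fix stepsizes with*
$$0<\gamma^k\le\frac c{4c+2L},\qquad\sum_k\gamma^k=\infty,\qquad\sum_k(\gamma^k)^2<\infty.$$
*In each case below there are an instance satisfying Assumptions A–C with these constants, and a starting point, with the stated behavior. The instance has quadratic $f$, proximal-linear surrogates, no delays and i.i.d. indices.*

*(a) If $\chi=1$ and $c<c^\star$: $\mathcal X=[-1,1]^2$, $G$ is Lipschitz on $\mathcal X$, and almost surely no limit point of $\{x^k\}$ is stationary.*

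*(b) If $\chi=1$ and $c=c^\star$: $\mathcal X=\mathbb R^2$, and $\inf_k\|M_F(x^k)\|>0$ almost surely.*

*(c) If $c<c^\star/2$: $\mathcal X=\mathbb R^3$, and $\|M_F(x^k)\|\to\infty$ with positive probability.*

For $\chi=1$, the conclusion of Theorem 1(a) therefore holds on all instances if and only if $c>c^\star$. The instance in (a) meets every hypothesis of [1, Theorem 1] on the problem and the probabilistic model, except separability.

## 3. CONVERGENCE ANALYSIS

Throughout this section, $C$ denotes constants depending only on $N,c,L,L_f,p,\delta,\chi,B$. Put $\ell=\sqrt N(1+L/c)$ and
$$\Phi(u;y)=\nabla h(u;y)+c(u-y).$$
Let $\Phi(u;Y)$ be the vector whose $i$-th block is that of $\Phi(u;y^i)$. The optimality condition of (2) is
$$-\Phi(\hat x(Y);Y)\in\partial G(\hat x(Y)).\tag{5}$$
Since $\Phi(u;u)=\nabla f(u)$, we also have
$$\|\Phi(u;x)-\nabla f(u)\|\le(L+c)\|u-x\|.\tag{6}$$

### 3.1. Preliminary estimates

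**Lemma 4.** *For $x,x'\in\mathcal X$ and $Y\in\mathcal X^N$:*

*(i) $\|\hat x(Y)-\hat x(x)\|\le\ell\max_i\|y^i-x\|$;*

*(ii) $\|M_F(x)\|\le C\|\hat x(x)-x\|$;*

*(iii) $F(\hat x(x'))\le F(\hat x(x))+C\|x'-x\|\big(\|\hat x(x')-x'\|+\|x'-x\|\big)$.*

*Proof.* Let $u=\hat x(x)$.

(i) Let $v=\hat x(Y)$. By B1, (5) and the monotonicity of $\partial G$,
$$c\|v-u\|^2\le\langle\Phi(v;Y)-\Phi(u;Y),v-u\rangle\le\langle\Phi(u;x)-\Phi(u;Y),v-u\rangle.$$
The $i$-th block of $\Phi(u;x)-\Phi(u;Y)$ has norm at most $(L+c)\|y^i-x\|$.

(ii) By (5), $u=\operatorname{prox}_G(u-\Phi(u;x))$. Nonexpansiveness gives
$$\|M_F(x)\|\le2\|u-x\|+\|\Phi(u;x)-\nabla f(x)\|.$$
Now use (6) and A2.

(iii) Let $u'=\hat x(x')$. By (5) and A2,
$$F(u)\ge F(u')+\langle\nabla f(u')-\Phi(u';x'),u-u'\rangle-\tfrac{L_f}2\|u-u'\|^2.$$
Now use (6) and (i). ∎

Define
$$u^k=\hat x(x^k),\quad r^k=u^k-x^k,\quad e^k=\hat x(Y^k)-u^k,\quad s^k=x^{k+1}-x^k.$$
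Let $U^k$ be the projection onto block $i^k$. Then $s^k=\gamma^kU^k(r^k+e^k)$, and Lemma 4(i) gives
$$\|s^k\|\le\gamma^k(\|r^k\|+\|e^k\|),\qquad\|r^{k+1}-r^k\|\le(1+\ell)\|s^k\|.\tag{7}$$
By induction, these vectors are bounded by deterministic constants for each fixed $k$.

**Lemma 5.** *For every $K$, $\ \sum_{k<K}\mathbb E\|e^k\|^2\le\ell^2\tau^2\sum_{k<K}\mathbb E\|s^k\|^2$.*

*Proof.* Each step changes one block, so $x^k-y^{k,i}$ is a sum of some of $s^{k-a^k},\dots,s^{k-1}$. Hence
$$\|e^k\|\le\ell\sum_{m=1}^k\mathbf 1_{\{a^k\ge m\}}\|s^{k-m}\|.$$
The vector $s^{k-m}$ is $\mathcal F^{k-m+1}$-measurable. Minkowski's inequality, C1 and the Cauchy–Schwarz inequality give
$$\mathbb E\|e^k\|^2\le\ell^2\Big(\sum_{m=1}^k\sqrt{\pi_m\,\mathbb E\|s^{k-m}\|^2}\Big)^2\le\ell^2\tau\sum_{m=1}^k\sqrt{\pi_m}\,\mathbb E\|s^{k-m}\|^2.$$
Sum over $k<K$. ∎

### 3.2. A feasible auxiliary sequence

A single-block step can increase $G$, even to $+\infty$. We therefore evaluate $F$ along a sequence that moves all blocks of a group together.

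Let $Q^k$, $D^k$ and $\Lambda^k$ be the diagonal matrices that multiply block $i\in J_j$ by $q_i^k$, $b_i^k$ and $\lambda_j^k$, respectively. Write $\langle v,v'\rangle_k=\langle v,\Lambda^kv'\rangle$, with norm $\|\cdot\|_k$. Fix $z^0\in\operatorname{dom}G$, taking $z^0=x^0$ if $x^0\in\operatorname{dom}G$, and set
$$z^{k+1}=z^k+\gamma^k\Lambda^k(u^k-z^k),\qquad w^k=x^k-z^k-\gamma^kD^kr^k.$$
On each group, $z^{k+1}$ is a convex combination of $z^k$ and $u^k$. So $z^k\in\operatorname{dom}G$ for all $k$. Both $z^k$ and $w^k$ are $\mathcal F^k$-measurable.

Put $A_k=\|r^k\|+\|w^k\|$ and $c_1=c+\chi L^2/c$. In the next two lemmas we omit the superscript $k$.

**Lemma 6.** *For any $\gamma\in(0,1]$,*
$$2F(z^{k+1})\le2F(z)-c\gamma\|r\|_k^2+c_1\gamma\|x-z\|_k^2+L_f\gamma^2\|u-z\|^2.$$

*Proof.* Let $v=u-z$. Convexity of each $G_j$, then (5) on each group, and then B1 on each block give
$$\begin{aligned}G(z^{k+1})-G(z)&\le\gamma\sum_j\lambda_j\big(G_j(u_{J_j})-G_j(z_{J_j})\big)\\&\le-\gamma\langle\Phi(u;x),v\rangle_k\le-\gamma\langle\nabla h(z;x)+cr,v\rangle_k.\end{aligned}$$
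Set $\Delta=\nabla f(z)-\nabla h(z;x)=\nabla h(z;z)-\nabla h(z;x)$. By A2,
$$2F(z^{k+1})-2F(z)\le2\gamma\langle\Delta-cr,v\rangle_k+L_f\gamma^2\|v\|^2.$$
Young's inequality and $v-r=x-z$ yield
$$2\langle\Delta-cr,v\rangle_k\le\tfrac1c\|\Delta\|_k^2+c\|v\|_k^2-2c\langle r,v\rangle_k=\tfrac1c\|\Delta\|_k^2+c\|x-z\|_k^2-c\|r\|_k^2.$$
Finally, B3 and C3 give $\|\Delta\|_k^2\le(\max_j\lambda_j)L^2\|x-z\|^2\le\chi L^2\|x-z\|_k^2$. ∎

In particular, $F(z^k)$ is bounded by a deterministic constant for each $k$, so all expectations below are finite.

**Lemma 7.** *Let $\bar\gamma\in(0,1]$. Suppose that $\gamma^k\le\bar\gamma$ and, if $B>0$, that $|\gamma^{k+1}/\gamma^k-1|\le\bar\gamma$. Then, with $C$ independent of $\bar\gamma$,*
$$\mathbb E_k\|w^{k+1}\|^2\le\|w\|^2-\gamma\|w\|_k^2+\delta^2\gamma\|r\|_k^2+C\gamma\big(\bar\gamma A_k^2+\bar\gamma^{-1}\mathbb E_k\|e\|^2\big).$$

*Proof.* Since $u-z=r+w+\gamma Dr$, direct substitution gives $w^{k+1}=\bar w+\xi+\rho$, where
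$$\begin{aligned}\bar w&=(I-\gamma\Lambda)w+\gamma(Q-\Lambda)r,\\ \xi&=\gamma\,(U-Q-D^{k+1}+D)\,r,\\ \rho&=\gamma Ue-\gamma^2\Lambda Dr-D^{k+1}(\gamma^{k+1}r^{k+1}-\gamma r).\end{aligned}$$

For $i\in J_j$, the block $\bar w_i$ is a convex combination of $w_i$ and $\lambda_j^{-1}(q_i-\lambda_j)r_i$, with weight $\gamma\lambda_j$ on the latter. By C3 and convexity of the squared norm,
$$\|\bar w\|^2\le\|w\|^2-\gamma\|w\|_k^2+\delta^2\gamma\|r\|_k^2,\qquad\|\bar w\|\le A_k.$$

By C2, $\mathbb E_k\xi=0$, and clearly $\|\xi\|\le C\gamma\|r\|$. If $B=0$, then $\rho=\gamma Ue$. If $B>0$, then $\gamma^{k+1}\le2\gamma$, and (7) gives
$$\|\gamma^{k+1}r^{k+1}-\gamma r\|\le2(1+\ell)\gamma^2(\|r\|+\|e\|)+\bar\gamma\gamma\|r\|.$$
In both cases $\|\rho\|\le C\gamma(\bar\gamma\|r\|+\|e\|)$. As $\bar w$ is $\mathcal F^k$-measurable,
$$\begin{aligned}\mathbb E_k\|w^{k+1}\|^2&=\|\bar w\|^2+2\langle\bar w,\mathbb E_k\rho\rangle+\mathbb E_k\|\xi+\rho\|^2\\&\le\|\bar w\|^2+C\gamma A_k(\bar\gamma A_k+\mathbb E_k\|e\|)+C\gamma^2(A_k^2+\mathbb E_k\|e\|^2).\end{aligned}$$
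Conclude with $A_k\|e\|\le\bar\gamma A_k^2+\bar\gamma^{-1}\|e\|^2$ and $\gamma\le\bar\gamma\le1$. ∎

### 3.3. Proof of Theorem 1 and Corollary 2

**Step 1: a Lyapunov function.** The condition $c>c^\star$ is equivalent to $\delta^2c_1<c$. Choose $c_2>c_1$ with $\delta^2c_2<c$, and put
$$V^k=2(F(z^k)-F^\star)+c_2\|w^k\|^2\ge0,\qquad\mu=\tfrac p2\min\{c-\delta^2c_2,\ c_2-c_1\}>0.$$
Let $\bar\gamma\in(0,1]$, to be fixed below, and let $\eta=\bar\gamma/(1+\tau)$. Choose $k_0$ such that, for $k\ge k_0$, we have $\gamma^k\le\eta$ and the hypotheses of Lemma 7 hold.

From $x^k-z^k=w^k+\gamma^kD^kr^k$ we get
$$\|x^k-z^k\|_k^2\le\|w^k\|_k^2+C\gamma^kA_k^2,\qquad\|u^k-z^k\|\le CA_k.$$
Add Lemma 6 to $c_2$ times Lemma 7. For $k\ge k_0$ this gives
$$\mathbb E_kV^{k+1}\le V^k-\mu\gamma^kA_k^2+C_1\gamma^k\big(\bar\gamma A_k^2+\bar\gamma^{-1}\mathbb E_k\|e^k\|^2\big),\tag{8}$$
where $C_1$ does not depend on $\bar\gamma$ or $\tau$. Now fix
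$$\bar\gamma=\min\Big\{\frac1{2\ell},\ \frac{\mu}{2C_1(1+4\ell^2)}\Big\}.$$

**Step 2: absorbing the delays.** For $K>k_0$, let
$$S=\sum_{k_0\le k<K}\gamma^k\,\mathbb EA_k^2,\qquad E=\sum_{k<K}\mathbb E\|e^k\|^2,\qquad Z=\sum_{k<k_0}\mathbb E\|s^k\|^2.$$
Lemma 5 and (7) give $E\le\ell^2\tau^2(Z+2\eta S+2\eta^2E)$. Since $\tau\eta\le\bar\gamma\le1/(2\ell)$, we obtain
$$E\le2\ell^2\tau^2(Z+2\eta S),\qquad\frac\eta{\bar\gamma}E\le2\ell^2\tau Z+4\ell^2\bar\gamma S.\tag{9}$$
Summing the expectations of (8) therefore gives
$$\mu S\le\mathbb EV^{k_0}+C_1(1+4\ell^2)\bar\gamma S+2C_1\ell^2\tau Z.$$
By the choice of $\bar\gamma$,
$$S\le\frac2\mu\big(\mathbb EV^{k_0}+2C_1\ell^2\tau Z\big).\tag{10}$$

**Step 3: parts (a) and (b).** The bounds (9) and (10) are uniform in $K$. Hence the numbers $t_k=\gamma^k(\|r^k\|+\|e^k\|)^2$ are almost surely summable. By (7) and Lemma 4(iii),
$$\|r^{k+1}\|^2\le\|r^k\|^2+Ct_k,\qquad F(u^{k+1})\le F(u^k)+Ct_k.$$
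Both sequences are bounded below, so both converge. Since $\sum_k\gamma^k\|r^k\|^2<\infty$ and $\sum_k\gamma^k=\infty$, the limit of $\|r^k\|$ is zero. This proves (b), and Lemma 4(ii) gives (a).

**Step 4: part (c).** Here we may take $k_0=0$, so $Z=0$. Since $z^0=x^0$,
$$V^0\le2(F(x^0)-F^\star)+c_2B^2\|r^0\|^2.$$
Apply Lemma 6 at $x=z=x^0$ with the auxiliary stepsize $\min\{1,cp/(2L_f)\}$. By A4, it gives $\|r^0\|^2\le C(F(x^0)-F^\star)$. Now (c) follows from (10) and Lemma 4(ii). ∎

**Proof of Corollary 2.** If $F$ is coercive, convergence of $F(u^k)$ makes $\{u^k\}$ bounded, and $x^k-u^k\to0$. If $G$ is finite and continuous on $\mathcal X$, then $F$ is uniformly continuous on bounded subsets of $\mathcal X$. For bounded $\{x^k\}$ this gives $F(x^k)-F(u^k)\to0$. ∎

## 4. TIGHTNESS OF THE THRESHOLD

We now prove Theorem 3. All blocks are scalar, $B=0$, and $C$ may depend on the instance. Let $\sigma=\delta/\sqrt{1-\delta^2}$, so that $c^\star=L\sigma\sqrt\chi$. Define the orthonormal vectors
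$$\mathbf t=\tfrac1{\sqrt2}\big(\sqrt{1+\delta},\ \sqrt{1-\delta}\big),\qquad\mathbf n=\tfrac1{\sqrt2}\big(\sqrt{1-\delta},\ -\sqrt{1+\delta}\big).$$
Let $\alpha$ and $\beta$ be the coordinates of $(x_1,x_2)$ along $\mathbf t$ and $\mathbf n$. For $P=\operatorname{diag}(1+\delta,1-\delta)$,
$$\mathbf t^\top P\mathbf t=1+\delta^2,\qquad\mathbf n^\top P\mathbf n=1-\delta^2,\qquad\mathbf t^\top P\mathbf n=\sigma(1-\delta^2).\tag{11}$$
In parts (a) and (b) there is one group, and the two blocks are selected with probabilities $(1+\delta)/2$ and $(1-\delta)/2$. So C3 holds with $\lambda=1/2$.

**Part (a).** Choose $h\in(c/\sigma,L)$. Then choose $\varepsilon>0$ with
$$h+\varepsilon\le L,\qquad\varepsilon(1+\delta^2)<(1-\delta^2)(\sigma h-c).$$
On $\mathcal X=[-1,1]^2$, let
$$f(x)=\tfrac\varepsilon2\alpha^2-h\alpha\beta,\qquad G(x)=\varrho|\beta|,$$
where $\varrho\min_i|\mathbf n_i|>\sqrt2L$. The Hessian of $f$ has norm at most $L$, so $\|\nabla f\|\le\sqrt2L$ on $\mathcal X$.

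*The origin is the only stationary point.* If $\beta\ne0$, the $i$-th coordinate of $\nabla f(x)+\varrho\operatorname{sign}(\beta)\mathbf n$ has the sign of $\beta\mathbf n_i$. Stationarity then forces $x_i=-\operatorname{sign}(\beta\mathbf n_i)$, and hence $\beta^2=\sum_i\beta\mathbf n_ix_i<0$, which is absurd. If $\beta=0$, stationarity in the direction $-x$ gives $\varepsilon\alpha^2\le0$.

*The origin repels the mean dynamics.* For $x$ near $0$, $\hat x(x)$ is the projection of $x-\nabla f(x)/c$ onto the line $\beta=0$. Thus $\hat x(x)-x=-Rx$, where in the basis $(\mathbf t,\mathbf n)$
$$R=\begin{pmatrix}\varepsilon/c&-h/c\\0&1\end{pmatrix}.$$
We have $\det(PR)>0$, and by (11)
$$c\operatorname{tr}(PR)=\varepsilon(1+\delta^2)-(1-\delta^2)(\sigma h-c)<0.$$
Both eigenvalues of $PR$ therefore have negative real part. By Lyapunov's theorem, $WPR+(PR)^\top W=-I$ for some $W\succ0$. Let $\psi(x)=\log(x^\top Wx)$. There is $\psi_0$ such that, whenever $x^k\neq0$ and $\psi(x^k)<\psi_0$,
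$$\langle\nabla\psi(x^k),\mathbb E_ks^k\rangle=-\frac{\gamma^k}2\langle\nabla\psi(x^k),PRx^k\rangle=\frac{\gamma^k\|x^k\|^2}{2(x^k)^\top Wx^k}\ge0.\tag{12}$$

*The iterates stay away from the origin.* Start at any $x^0\neq0$. The map $\hat x$ fixes $0$ and is $(1+L/c)$-Lipschitz. Hence
$$\|s^k\|\le\gamma^k(2+L/c)\|x^k\|\le\tfrac12\|x^k\|,$$
and $x^k\ne0$ for all $k$. The first and second derivatives of $\psi$ are homogeneous of degrees $-1$ and $-2$. Taylor's formula gives
$$\psi(x^{k+1})-\psi(x^k)=\langle\nabla\psi(x^k),\mathbb E_ks^k\rangle+\zeta_k,$$
where $\zeta_k$ is a martingale difference bounded by $C\gamma^k$, plus a term bounded by $C(\gamma^k)^2$. So $\sum_k\zeta_k$ converges almost surely, and its sums over intervals are bounded in absolute value by a finite random variable $H$.

Suppose that $\psi(x^k)<\psi_0$. Let $j$ be the smallest index such that $\psi(x^j),\dots,\psi(x^k)$ are all below $\psi_0$. The increments of $\psi(x^k)$ are bounded by $C$, so $\psi(x^j)\ge\min\{\psi(x^0),\psi_0-C\}$. By (12), $\psi(x^k)\ge\psi(x^j)-H$. Hence $\inf_k\|x^k\|>0$ almost surely. ∎

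**Part (b).** Let $f(x)=-L\alpha\beta$, and let $G$ be the indicator of $\{\beta=0\}$. Then $F^\star=0$. Since $c=L\sigma$, we have $\hat x(x)-x=\beta(\mathbf t/\sigma-\mathbf n)$. Therefore
$$\beta^{k+1}=(1+\gamma^k\theta_k)\beta^k,\qquad\theta_k=\mathbf n_{i^k}\big(\mathbf t_{i^k}/\sigma-\mathbf n_{i^k}\big).$$
The $\theta_k$ are i.i.d., have mean zero by (11), and satisfy $|\gamma^k\theta_k|\le\gamma^k(1+L/c)\le1/2$. Thus $\sum_k\log(1+\gamma^k\theta_k)$ converges almost surely. If $\beta^0\ne0$, then $\inf_k|\beta^k|>0$. The claim follows from $\|M_F(x)\|\ge|\beta|$. ∎

**Part (c).** Take the groups $\{1,2\}$ and $\{3\}$, with selection probabilities $(1+\delta,\,1-\delta,\,\chi)/(2+\chi)$. Then C3 holds with $\lambda_1=1/(2+\chi)$ and $\lambda_2=\chi\lambda_1$. Choose $h<L$ with $\sigma\sqrt\chi\,h>2c$, and $\varepsilon>0$ with $h+\varepsilon^2(1+\chi)\le L$. Put
$$\omega=\varepsilon(\sqrt\chi\,\alpha+x_3),\qquad f(x)=\tfrac12\omega^2+h\beta x_3,$$
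and let $G$ be the indicator of $\{\beta=0\}$. Then $F^\star=0$, and the Hessian of $f$ has norm at most $L$.

The vector $\hat x(x)-x$ equals $-\beta\mathbf n-(\varepsilon\sqrt\chi\,\omega/c)\mathbf t$ on the first group and $-(\varepsilon\omega+h\beta)/c$ on the second. Hence $v^k=(\beta^k,\omega^k)$ obeys $v^{k+1}=(I-\gamma^kM_k)v^k$, with bounded i.i.d. matrices $M_k$. By (11), their mean is
$$M=\frac1{2+\chi}\begin{pmatrix}1-\delta^2&\sigma(1-\delta^2)\,\varepsilon\sqrt\chi/c\\ \sigma(1-\delta^2)\,\varepsilon\sqrt\chi+\chi\varepsilon h/c&\chi\varepsilon^2(2+\delta^2)/c\end{pmatrix},$$
and
$$\det M=\frac{(1-\delta^2)\chi\varepsilon^2}{(2+\chi)^2c}\Big(2-\frac{\sigma\sqrt\chi\,h}c\Big)<0.$$
So $M$ has a negative eigenvalue $-\nu$ and a positive one.

Let $\tilde v^k$ be the coordinates of $v^k$ in an eigenbasis, with the first belonging to $-\nu$. Choose $x^0$ with $\tilde v_1^0\ne0$. Then
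$$\mathbb E_k\tilde v_1^{k+1}=(1+\nu\gamma^k)\tilde v_1^k,\qquad\mathbb E_k\|\tilde v^{k+1}\|^2\le(1+\nu\gamma^k)^2\big(1+C(\gamma^k)^2\big)\|\tilde v^k\|^2.$$
It follows that $\tilde v_1^k/\prod_{t<k}(1+\nu\gamma^t)$ is an $L^2$-bounded martingale. Its limit has nonzero mean, so it is nonzero with positive probability. On that event $\|v^k\|\to\infty$, because the product diverges. Finally, $\|M_F(x)\|^2\ge\beta^2+\varepsilon^2\chi\omega^2$. ∎

## 5. CONCLUSIONS

The convergence theorem of [1] extends to nonseparable convex regularizers, provided that the proximal coefficient exceeds the threshold (4). The threshold does not depend on the delays, which only limit the stepsize. It is exact for $\chi=1$. For $\chi>1$, a gap of at most a factor of two remains. Constraints that couple blocks are satisfied by the iterates only asymptotically, and the nonconvex constraints of [2] are not covered.
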